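\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\GG}{\mathbb{G}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Pmic}{\Pro_{\mathrm{mic}}}
\newcommand{\Pcan}{\Pro_{\mathrm{can}}}
\newcommand{\Emic}{\Exp_{\mathrm{mic}}}
\newcommand{\Ecan}{\Exp_{\mathrm{can}}}

\begin{document}

\title{The entropy cost of a spectral signature\\ for homogeneously constrained random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Dionigi, Garlaschelli, den Hollander and Mandjes proposed to detect breaking of ensemble equivalence through the \emph{shift} of the expected largest eigenvalue between the canonical and the microcanonical ensemble. We ask how much relative entropy is needed to produce a given shift. We answer this for the class of all constraints that fix the number of edges and whose canonical ensemble is an Erd\H{o}s--R\'enyi graph $G(n,p_n)$, where $p_n\to p\in[0,1]$ and $np_n(1-p_n)\ge(\log n)^\beta$ for some $\beta>6$. For this class we determine exactly which finite pairs (shift, relative entropy per vertex) occur in the limit. If $p>0$, then every non-zero shift forces breaking of ensemble equivalence. If $p=0$, then this is true for positive shifts and false for negative shifts, even for two linear constraints. For $p\in(0,1)\setminus\{\frac12\}$, the minimal relative entropy is a non-convex function of the shift with infinitely many points of non-differentiability. The main step is a large deviation principle at speed $n$ for the largest eigenvalue minus the average degree of the uniform random graph with a given number of edges.

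\medskip\noindent
\emph{Key words.} Constrained random graphs; ensemble equivalence; relative entropy; largest eigenvalue; large deviations; condensation.\\
\emph{MSC2020:} 05C80, 60B20, 60F10.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Background.}

A constraint on graphs with $n$ vertices can be imposed exactly, which gives the \emph{microcanonical ensemble} $\Pmic$, or in expectation, which gives the \emph{canonical ensemble} $\Pcan$. Let $S_n$ be the relative entropy of $\Pmic$ with respect to $\Pcan$. Following \cite{DGHM}, we speak of \emph{equivalence of ensembles} (EE) when $S_n=o(n)$, and of \emph{breaking of ensemble equivalence} (BEE) otherwise. Let $\lambda_1$ be the largest eigenvalue of the adjacency matrix, and define the \emph{shift}
\begin{equation}
\Delta_\infty=\lim_{n\to\infty}\big(\Ecan[\lambda_1]-\Emic[\lambda_1]\big).
\end{equation}
The working hypothesis of \cite{DGHM} has two halves: $\Delta_\infty\neq0$ implies BEE, and the converse holds apart from exceptional constraints.

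So far the hypothesis has been examined one constraint at a time. At limiting edge density $p$, it is shown in \cite{DGHM} that $\Delta_\infty=1-p$ when all degrees are fixed at a common value, and that $\Delta_\infty=0$ when only the number of edges is fixed. It is noted there that, in the dense regime, the second argument extends to other constraints with the same canonical ensemble and $S_n=O(\log n)$. Sparse inhomogeneous degree sequences are treated in \cite{DGHH}. A single subgraph density is treated in \cite{HM}, on the coarser scales $n^2$ for the entropy and $n$ for the eigenvalue.

In this paper we prescribe the shift and let the constraint vary: \emph{what is the least relative entropy of a constraint that produces a given shift?} The first half of the hypothesis says only that this cost is not zero.

\paragraph{Homogeneous constraints.}

Put $N=\binom n2$. Let $m=m(n)$ be an integer, and write $p_n=m/N$ and $d=2m/n$. We assume throughout that, for some $\beta>6$,
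\begin{equation}
\label{regime}
np_n(1-p_n)\ge(\log n)^\beta\ \text{ for large }n,\qquad p_n\to p\in[0,1].
\end{equation}
The first condition is the density regime of \cite{DGHM}. We call a constraint \emph{homogeneous} if its canonical ensemble is $G(n,p_n)$ and every graph that meets it has $m$ edges. The second requirement follows from the first unless $p_n=\frac12$. Both examples of \cite{DGHM} are homogeneous. So is any realisable constraint that sets the number of edges, together with any other statistics, to their expectations under $G(n,p_n)$. There is no restriction on the number or the form of these statistics (see Section~\ref{sec:gibbs}).

For a homogeneous constraint, \cite[Theorem 6.2]{EKYY}, in the form given in \cite[Theorem 1.1]{DGHM}, yields
\begin{equation}
\label{canmean}
\Ecan[\lambda_1]=d+1-p+o(1).
\end{equation}

\paragraph{Entropy cost of a spectral signature.}

For $y>0$ and $q\in[0,1]$, put
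\[
\varphi(y)=\tfrac12(y-1-\log y),\qquad h_p(q)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.
\]
For $p\in(0,1)$ and $x>0$, define
\begin{equation}
\label{rate}
J_p(x)=\inf\Big\{\varphi(y)+\sum_{k=1}^rh_p(q_k)\colon\ (1-p)y+\frac1p\sum_{k=1}^r(q_k-p)^2=x\Big\},
\end{equation}
where the infimum runs over $y>0$, integers $r\ge0$ and $q_1,\dots,q_r\in[0,1]\setminus\{p\}$. In the proofs, $y$ is the factor by which the variance of the ordinary degrees is multiplied, and $q_1n,\dots,q_rn$ are the degrees of $r$ exceptional vertices. We call these \emph{hubs}, even when $q_k<p$. The remaining cases are
\[
\begin{gathered}
J_0(x)=\varphi(x\wedge1)\quad(x>0),\qquad J_p(x)=\infty\quad(x\le0,\ p<1),\\
J_1(0)=0,\qquad J_1(x)=\infty\quad(x\ne0).
\end{gathered}
\]
We also set $J_0(\infty)=0$, and $J_p(\infty)=\infty$ for $p>0$.

\begin{theorem}
\label{thm:cost}
Assume \eqref{regime}.\\
{\rm (1)} Every sequence of homogeneous constraints for which $\Delta_\infty\in[-\infty,\infty)$ exists satisfies
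\begin{equation}
\label{cost}
\liminf_{n\to\infty}n^{-1}S_n\ge J_p(1-p-\Delta_\infty).
\end{equation}
{\rm (2)} For all $\delta\in\Real$ and $s\in[0,\infty)$ with $s\ge J_p(1-p-\delta)$, there are homogeneous constraints with $\Delta_\infty=\delta$ and $n^{-1}S_n\to s$. They can be chosen to have at most two components and to be invariant under relabelling of the vertices.\\
{\rm (3)} If $p=0$, then there are homogeneous constraints with two components, both linear in the adjacency matrix, such that $S_n=o(n)$ and $\Delta_\infty=-\infty$.
\end{theorem}

This decides the first half of the working hypothesis for homogeneous constraints.
\begin{itemize}
\item For $p\in(0,1)$ it holds, because $J_p$ vanishes only at $1-p$. The shift $1-p$ of the regular graph is the largest possible, and it forces $n^{-1}S_n\to\infty$.
\item For $p=1$ it holds, and every non-zero shift forces $n^{-1}S_n\to\infty$.
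\item For $p=0$ it holds for positive shifts only. Every negative shift is compatible with EE.
\end{itemize}
As for the second half, part (2) with $\delta=0$ provides exceptional constraints at every density and every finite positive value of the specific relative entropy.

Theorem~\ref{thm:cost} rests on a large deviation principle for
\[
X=\lambda_1-d,
\]
the irregularity of Collatz and Sinogowitz \cite{CS}. Let $\Pro_m$ be the uniform law on the set $\GG_{n,m}$ of simple graphs with vertex set $[n]$ and $m$ edges.

\begin{theorem}
\label{thm:ldp}
Assume \eqref{regime}. Under $\Pro_m$, the variable $X$ satisfies the large deviation principle on $\Real$ with speed $n$ and rate function $J_p$. {\rm(}For $p=0$ the level sets of $J_p$ are not compact.{\rm)}
\end{theorem}

Our last result says when hubs are used in \eqref{rate}. Write $\Phi(x)=\varphi(x/(1-p))$ for the cost without hubs.

\begin{theorem}
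\label{thm:shape}
If $p=\frac12$, then $J_p=\Phi$ on $(0,\infty)$. If $p\in(0,1)\setminus\{\frac12\}$, put
\[
\alpha=\frac{\log((1-p)/p)}{1-2p},\qquad y_*=\frac1{1-2\alpha p(1-p)},\qquad x_r=(1-p)y_*+r\,\frac{(1-2p)^2}p
\]
for $r=0,1,2,\dots$. Then $y_*\in(1,\infty)$ and the following hold.\\
{\rm (1)} There is an $x_c\in(x_0,x_1)$ such that $J_p=\Phi$ on $(0,x_c]$ and $J_p<\Phi$ on $(x_c,\infty)$.\\
{\rm (2)} $J_p(x)\ge\varphi(y_*)+\alpha p(x-x_0)$, with equality exactly at $x_0,x_1,x_2,\dots$. At $x_r$ the unique minimiser of \eqref{rate} has $y=y_*$ and $r$ hubs, all with $q_k=1-p$. In particular, $J_p$ is not convex.\\
{\rm (3)} Each interval $(x_r,x_{r+1})$ contains a point at which $J_p$ is not differentiable.
\end{theorem}

\begin{remark}
Known large deviation results for $\lambda_1$, such as \cite{LZ,BG,BBG,Basak}, concern a change by a constant \emph{factor}. For dense graphs this has speed $n^2$, also when the number of edges is fixed \cite{DL}. Theorem~\ref{thm:ldp} concerns a change by a constant \emph{amount}. On this scale $\lambda_1$ is tied to the variance of the degrees, an idea that goes back to F\"uredi and Koml\'os \cite{FK} and is used in \cite{DGHM}.

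The closest result on that variance is due to Goldschmidt, Griffiths and Scott \cite{GGS}. For dense graphs they find the exact Gaussian rate for deviations of the number of two-edge paths of order strictly between $n^{3/2}$ and $n^2$. At order $n^2$, which is the one needed here, they give the rate up to a constant factor, and observe that one vertex of full degree can beat the Gaussian rate. Condensation onto hubs is also known for star counts in sparse graphs \cite{AC,AS}. The special role of $p=\frac12$ resembles that of sharp sub-Gaussian entries for Wigner matrices \cite{GH}.
\end{remark}

\begin{remark}
The constraints in Theorem~\ref{thm:cost}(2) are built for the purpose, so a narrower class of constraints may obey a stronger bound than \eqref{cost}. We make no claim about inhomogeneous canonical ensembles. For $p=0$ we do not determine the exact sublinear cost of a negative shift.
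\end{remark}

\paragraph{Outline.}

Section~\ref{sec:gibbs} describes the two ensembles for homogeneous constraints. Section~\ref{sec:tools} collects the tools that carry estimates from the degrees to the largest eigenvalue. In Section~\ref{sec:cost} we deduce Theorem~\ref{thm:cost} from Theorem~\ref{thm:ldp}, which is proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Theorem~\ref{thm:shape} is proved in Section~\ref{sec:shape}.

\section{Gibbs ensembles for homogeneous constraints}
\label{sec:gibbs}

Let $\GG_n$ be the set of simple graphs on $[n]$, let $L(g)$ be the number of edges of $g$, and let $\Pro$ be the law of $G(n,p_n)$. A constraint consists of a vector-valued function $\vec C$ on $\GG_n$ and a value $\vec C^\star$ such that $\Gamma=\{g\colon\vec C(g)=\vec C^\star\}$ is non-empty. The law $\Pmic$ is uniform on $\Gamma$. The law $\Pcan$ is the unique law proportional to $\exp(-\langle\vec\theta,\vec C(g)\rangle)$, for some $\vec\theta$, under which $\vec C$ has mean $\vec C^\star$. Since $\Pcan$ is constant on $\Gamma$,
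\begin{equation}
\label{cond}
\Pmic=\Pcan(\,\cdot\mid\Gamma),\qquad S_n=-\log\Pcan(\Gamma).
\end{equation}

If $L$ is a component of $\vec C$ and $\vec C^\star=\Exp[\vec C]$, then $\Pro$ has the required form and the required mean. The constraint is therefore homogeneous. In the other direction, suppose that $\Pcan=\Pro$ and $p_n\ne\frac12$. Then $L$ is an affine function of $\log\Pcan$, hence of $\vec C$. Its value on $\Gamma$ thus equals its canonical mean $m$, as claimed in Section~\ref{sec:intro}.

\begin{lemma}
\label{lem:realise}
Every non-empty $\Gamma\subseteq\GG_{n,m}$ is the microcanonical set of a homogeneous constraint with at most two components. If $\Gamma$ is invariant under relabelling, then so is the constraint.
\end{lemma}

\begin{proof}
If $\Gamma=\GG_{n,m}$, take $C=L$. Otherwise take $\vec C=(L,\,1_{\GG_{n,m}\setminus\Gamma}-\rho\,1_{\{L\ne m\}})$ and $\vec C^\star=(m,0)$, with $\rho$ chosen so that the second component has mean zero under $\Pro$.
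\end{proof}

We will use the following standard bounds, in which $\Bin_{\ell,p}$ is the binomial mass function and $p\in(0,1)$:
\begin{equation}
\label{binom}
\frac{\ee^{-\ell h_p(j/\ell)}}{\ell+1}\le\Bin_{\ell,p}(j)\le\ee^{-\ell h_p(j/\ell)},\qquad 2(q-p)^2\le h_p(q)\le\frac{(q-p)^2}{p(1-p)}.
\end{equation}
They give $\Pro(\GG_{n,m})\ge1/(N+1)$, and hence
\begin{equation}
\label{compare}
\Pro(B)\le\Pro_m(B)\le(N+1)\,\Pro(B),\qquad B\subseteq\GG_{n,m}.
\end{equation}
At speed $n$ we may therefore switch freely between $\Pro$ and $\Pro_m$ on $\GG_{n,m}$.

\section{Transfer from the degrees to the largest eigenvalue}
\label{sec:tools}

Let $A=(a_{ij})$ be the adjacency matrix, $K_i$ the degree of vertex $i$, and $\ones$ the all-ones vector. Put
\[
\begin{gathered}
W=A-p_n(\ones\ones^T-I),\qquad \xi=W\ones=(K_i-d)_{i\in[n]},\\
\sigma_n^2=p_n(1-p_n),\qquad b^2=n\sigma_n^2,\qquad Q=\frac{\|\xi\|^2}{nb^2}.
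\end{gathered}
\]
Note that $b\to\infty$ and $b^2/d\to1-p$. Unmarked norms are Euclidean norms or operator norms. We also use $\|W\|_\square=\max\{\langle u,Wv\rangle\colon u,v\in[-1,1]^n\}$.

\paragraph{Deterministic estimates.}

On $\GG_{n,m}$ we have $(A-dI)\ones=\xi\perp\ones$ and $0\le X\le n$. For every $\psi\in\Real^n$ we have $\langle\psi,A\psi\rangle\ge\langle\psi,W\psi\rangle-\|\psi\|^2$. The test vector $\ones+\psi/d$ therefore gives
\begin{equation}
\label{test}
X\,\|\ones+\psi/d\|^2\ge\frac{2\langle\psi,\xi\rangle-\|\psi\|^2}d+\frac{\langle\psi,W\psi\rangle-\|\psi\|^2}{d^2}.
\end{equation}

\begin{lemma}
\label{lem:det}
If a graph in $\GG_{n,m}$ has $\|W\|\le\eps d$ with $\eps\le\frac12$, then
\[
X=\big(1+O(\eps+1/d)\big)\frac{\|\xi\|^2}{nd}.
\]
\end{lemma}

\begin{proof}
For the lower bound take $\psi=\xi$ in \eqref{test}, and use $\|\xi\|^2\le\eps^2d^2n$. For the upper bound, let $u$ be a unit vector and $v$ its projection on $\ones^\perp$. Since $\langle v,Av\rangle\le\|W\|\,\|v\|^2$,
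\[
\langle u,(A-dI)u\rangle\le\frac{2\|v\|\,\|\xi\|}{\sqrt n}-(1-\eps)d\|v\|^2\le\frac{\|\xi\|^2}{(1-\eps)nd}.\qedhere
\]
\end{proof}

\paragraph{Negligible events.}

We call an event \emph{negligible} if its probability is $O(\ee^{-cn})$ for every $c>0$.

\begin{lemma}
\label{lem:norms}
{\rm (1)} $\Pro(\|W\|\ge t)\le2\cdot9^n\ee^{-t^2/4}$ for all $t>0$.\\
{\rm (2)} The event $\{\|W\|_\square>nd^{3/4}\}$ is negligible.
\end{lemma}

\begin{proof}
(1) There is a $\frac14$-net of the unit sphere with at most $9^n$ points, and $\|W\|$ is at most twice the maximum of $|\langle u,Wu\rangle|$ over it. Hoeffding's inequality gives $\Pro(|\langle u,Wu\rangle|\ge t/2)\le2\ee^{-t^2/4}$.

(2) The maximum defining $\|W\|_\square$ is attained at one of $4^n$ pairs of sign vectors. For each pair, $\langle u,Wv\rangle$ is a sum of independent centred variables bounded by $2$, with total variance at most $2nd$. By Bernstein's inequality it exceeds $nd^{3/4}$ with probability at most $\ee^{-n\sqrt d/6}$.
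\end{proof}

\paragraph{First properties of the rate function.}

\begin{lemma}
\label{lem:J}
Let $p\in(0,1)$. Then $J_p$ is continuous on $(0,\infty)$, equals $\Phi$ on $(0,1-p]$, and is strictly increasing and unbounded on $[1-p,\infty)$.
\end{lemma}

\begin{proof}
If $x\le1-p$, then every admissible $y$ satisfies $y\le x/(1-p)\le1$. Since $\varphi$ decreases on $(0,1]$, this gives $J_p(x)=\Phi(x)$.

Let $z>0$. We have $J_p(1-p+z)>0$, because by \eqref{binom} a cost tending to zero forces $y\to1$ and $\sum_k(q_k-p)^2\to0$. For $t\in(0,1)$, replace $y-1$ by $t(y-1)$ and each $q_k-p$ by $\sqrt t\,(q_k-p)$. By the convexity of $\varphi$ and $h_p$,
\[
J_p(1-p+tz)\le\sqrt t\,J_p(1-p+z).
\]
This gives strict monotonicity and unboundedness. Finally, increasing $y$ and using $\varphi'<\frac12$ shows that $J_p(x+z)\le J_p(x)+z/(2(1-p))$, which gives continuity on $[1-p,\infty)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cost}: cost of a shift}
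\label{sec:cost}

In this section we assume Theorem~\ref{thm:ldp}.

\paragraph{Part (1).}
By \eqref{canmean}, $\Emic[X]\to x:=1-p-\Delta_\infty$. Let $s<\infty$ be such that $S_n\le sn$ along a subsequence. As in the transfer method of \cite{DGHM}, \eqref{cond} and \eqref{compare} give $\Pmic(B)\le\ee^{sn}\Pro_m(B)$ along this subsequence.

By Lemma~\ref{lem:J} and the formulas for $J_0$ and $J_1$, the set $\{J_p\le s\}\subset\Real$ is a closed interval, and the infimum of $J_p$ outside its open $\eps$-neighbourhood is strictly larger than $s$. Under $\Pmic$, the variable $X$ therefore leaves this neighbourhood with exponentially small probability. Since $0\le X\le n$ and $\eps$ is arbitrary, $x$ lies in the closure of the interval in $[0,\infty]$. Hence $J_p(x)\le s$.

\paragraph{Part (2).}
Put $x=1-p-\delta$. By Theorem~\ref{thm:ldp} there are $\eps_n\to0$ such that
\[
\Pro_m(|X-x|\le\eps_n)\ge\ee^{-n(s+\eps_n)}.
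\]
This event is a union of isomorphism classes. Each class has probability at most $n!/\binom Nm\le n!\,2^{-\min\{m,N-m\}}$, which is negligible by \eqref{regime}. Collect classes from the event until their total probability first reaches $\ee^{-n(s+\eps_n)}$, and call their union $\Gamma$. Then $\Pro_m(\Gamma)=\ee^{-ns+o(n)}$. The constraint given by Lemma~\ref{lem:realise} has $n^{-1}S_n\to s$ and $\Emic[X]\to x$, so $\Delta_\infty=\delta$.

\paragraph{Part (3).}
Let $p=0$. Choose $D\in\{\lceil np_n^{1/3}\rceil,\lceil np_n^{1/3}\rceil+1\}$ such that
\[
D'=d-\frac{p_n}{1-p_n}(D-d)
\]
is not an integer. This is possible because $0<p_n/(1-p_n)<1$. Impose
\[
L=m,\qquad (1-p_n)(K_1-d)-(D-d)(a_{23}-p_n)=0.
\]
Both equations hold in expectation under $\Pro$. The second reads $K_1=D$ when $a_{23}=1$, and $K_1=D'$ when $a_{23}=0$. The constraint is therefore homogeneous, with $\Gamma=\{L=m,\ K_1=D,\ a_{23}=1\}$ and
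\[
\Pro(\Gamma)=p_n\,\Bin_{n-1,p_n}(D)\,\Bin_{N-n,p_n}(m-D-1).
\]
By \eqref{binom}, $S_n=O\big(\log n+D\log(1/p_n)+D^2/(n^2p_n)\big)=o(n)$. On $\Gamma$,
\[
\lambda_1^2\ge\frac{\|A\ones\|^2}n=d^2+\frac{\|\xi\|^2}n\ge d^2+\frac{(D-d)^2}n.
\]
Since $(D-d)^2/(nd)\sim p_n^{-1/3}\to\infty$, we get $X\to\infty$ uniformly on $\Gamma$. Hence $\Delta_\infty=-\infty$. \qed

\section{Proof of Theorem~\ref{thm:ldp}: upper bound}
\label{sec:upper}

The function $J_p$ vanishes at $1-p$ and is monotone on either side, so it suffices to bound the two tails. In both we linearise $\|\xi\|^2$ by the Hubbard--Stratonovich transformation. Throughout, $Z$ is a standard Gaussian vector in $\Real^n$, independent of the graph, and we use the identity
\[
\langle\theta,\xi\rangle=\sum_{i<j}(\theta_i+\theta_j)W_{ij},\qquad\theta\in\Real^n.
\]

\subsection{The lower tail}

The next lemma uses a bound on characteristic functions that is familiar from graph enumeration \cite{MW}.

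\begin{lemma}
\label{lem:laplace}
For fixed $t>0$, uniformly in $V\subseteq[n]$,
\[
\Exp\exp\Big(-\frac t{2b^2}\sum_{i\in V}\xi_i^2\Big)\le(1+t)^{-|V|/2}\,\ee^{o(n)}.
\]
\end{lemma}

\begin{proof}
Put $\theta_i=\sqrt t\,Z_i/b$ for $i\in V$, and $\theta_i=0$ otherwise. The left-hand side equals $\Exp_Z\Exp\,\ee^{\mathrm i\langle\theta,\xi\rangle}$. Since $|\Exp\,\ee^{\mathrm iuW_{12}}|^2=1-2\sigma_n^2(1-\cos u)$, it is at most
\begin{equation}
\label{fourier}
\Exp_Z\exp\Big(-\sigma_n^2\sum_{i<j}\big(1-\cos(\theta_i+\theta_j)\big)\Big).
\end{equation}
Let $c=\sum_i(1-\cos\theta_i)$. We have $\sum_{i,j}\cos(\theta_i+\theta_j)\le(\sum_i\cos\theta_i)^2=(n-c)^2$ and $\sum_i(1-\cos2\theta_i)\le4c$. Hence
\[
\sum_{i<j}\big(1-\cos(\theta_i+\theta_j)\big)\ge c\,(n-c/2-2).
\]
The event $\{\|Z\|^2>nb\}$ is negligible, and outside it $c\le tn/(2b)=o(n)$. So, up to a negligible term, \eqref{fourier} is at most
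\[
\Big(\Exp_Z\exp\big(-(1-o(1))\,b^2(1-\cos(\sqrt t\,Z_1/b))\big)\Big)^{|V|}.
\]
The inner expectation tends to $(1+t)^{-1/2}$ by bounded convergence.
\end{proof}

Let $p<1$ and $0<x<1-p$. For sparse graphs we cannot rely on Lemma~\ref{lem:det}, because $\|W\|$ is not controlled at speed $n$. We truncate the test vector instead.

Fix $y\in(x/(1-p),1)$ and $M\ge2$, and let $\psi_i$ be the point of $[-Mb,Mb]$ closest to $\xi_i$. Then $\langle\psi,\xi\rangle\ge\|\psi\|^2$ and $\|\psi\|_\infty=o(d)$. Outside the negligible event of Lemma~\ref{lem:norms}(2), we also have $|\langle\psi,W\psi\rangle|\le M^2b^2nd^{3/4}=o(nd^2)$. Thus \eqref{test} gives
\[
X\ge(1-p)\frac{\|\psi\|^2}{nb^2}-o(1).
\]
If $X\le x$ and $n$ is large, it follows that $\|\psi\|^2\le ynb^2$. The set $V=\{i\colon|\xi_i|\le Mb\}$ then omits at most $n/M^2$ vertices and satisfies $\sum_{i\in V}\xi_i^2\le ynb^2$. There are at most $(\ee M^2)^{n/M^2}$ possible sets $V$. Markov's inequality and Lemma~\ref{lem:laplace} yield
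\[
\limsup_{n\to\infty}\frac1n\log\Pro_m(X\le x)\le\frac{\log(\ee M^2)}{M^2}+\frac{ty}2-\frac{1-M^{-2}}2\log(1+t).
\]
Take $t=1/y-1$, let $M\to\infty$, and then let $y\downarrow x/(1-p)$. The right-hand side tends to $-J_p(x)$. Letting $x\downarrow0$ covers $x\le0$. For $p=1$ there is nothing to prove, since $X\ge0$.

\subsection{The upper tail in the dense regime}

Let $p\in(0,1)$, and put $\Lambda(u)=\log\Exp\,\ee^{uW_{12}}$. We first treat graphs without hubs. The next lemma does not require $p_nN$ to be an integer.

\begin{lemma}
\label{lem:nohub}
For every $\eta>0$ there is an $\eps>0$ such that the event $\mathcal E=\{\|\xi\|_\infty\le2\eps n,\ |\langle\ones,\xi\rangle|\le n^{5/4}\}$ satisfies, uniformly in $y\in\Real$,
\[
\Pro(\mathcal E,\ Q\ge y)\le\exp\Big(-n\,\varphi\Big(1\vee\frac y{1+\eta}\Big)+o(n)\Big).
\]
\end{lemma}

\begin{proof}
We have
\begin{equation}
\label{mgf}
\Lambda(u)\le\tfrac12\sigma_n^2u^2\ee^{|u|}.
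\end{equation}
So we can choose $\eps$ such that, for large $n$, $\Lambda(u)\le\frac12(1+\eta)\sigma_n^2u^2$ whenever $|u|\le6\eps/\sigma_n^2$. Let $0\le t<1/(1+\eta)$, and put
\[
v=\sqrt t\,\xi/b,\qquad B=\{z\in\Real^n\colon\|z\|_\infty\le3\eps n/b,\ |\langle\ones,z\rangle|\le n^{4/5}\}.
\]
Since $b$ is of order $\sqrt n$, on $\mathcal E$ we have $\Pro_Z(Z+v\in B)\ge\frac12$ for large $n$. Hence, on $\mathcal E$,
\[
\Exp_Z\big[1_B(Z)\,\ee^{\langle Z,v\rangle}\big]=\ee^{\|v\|^2/2}\,\Pro_Z(Z+v\in B)\ge\tfrac12\ee^{tnQ/2}.
\]
Put $\theta=\sqrt t\,Z/b$. For $Z\in B$ we have $|\theta_i+\theta_j|\le6\eps/\sigma_n^2$. Moreover, $\sum_{i<j}(\theta_i+\theta_j)^2=(n-2)\|\theta\|^2+\langle\ones,\theta\rangle^2$. Therefore
\begin{align*}
\Exp\big[1_{\mathcal E}\,\ee^{tnQ/2}\big]
&\le2\,\Exp_Z\Big[1_B(Z)\exp\sum_{i<j}\Lambda(\theta_i+\theta_j)\Big]\\
&\le2\,\Exp_Z\exp\Big(\tfrac12(1+\eta)t\,(\|Z\|^2+n^{3/5})\Big)
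\le2\,\ee^{n^{3/5}}\big(1-(1+\eta)t\big)^{-n/2}.
\end{align*}
Apply Markov's inequality and optimise over $t$.
\end{proof}

Fix $x>1-p$, take $\eta>0$ with $x':=(x-\eta)/(1+\eta)>1-p$, and let $\eps$ be as in Lemma~\ref{lem:nohub}. By Lemma~\ref{lem:norms}(1) there is a constant $R$ with $\Pro(\|W\|>R\sqrt n)\le\ee^{-nJ_p(x)}$.

Consider a graph in $\GG_{n,m}$ with $\|W\|\le R\sqrt n$. Then $\|\xi\|\le Rn$, so the set $U=\{i\colon|\xi_i|>\eps n\}$ has at most $R^2/\eps^2$ elements. Put $n'=n-|U|$. For $i\in U$, let $q_in'$ be the number of neighbours of $i$ outside $U$. Define $\xi'$, $Q'$ and $\mathcal E'$ for the graph induced on $U^c$, still centring with $p_n$.

We have $\xi_i=(q_i-p)n+o(n)$ for $i\in U$, and $\xi_j=\xi'_j+O(1)$ for $j\notin U$. Since $\sum_i\xi_i=0$, this gives $\sum_j\xi'_j=O(n)$. Hence $\mathcal E'$ occurs for large $n$, and Lemma~\ref{lem:det} gives
\[
X=(1-p)Q'+\frac1p\sum_{i\in U}(q_i-p)^2+o(1).
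\]
So $X\ge x$ implies $Q'\ge y$, where $y$ is defined by $(1-p)y+\frac1p\sum_{i\in U}(q_i-p)^2=x-\eta$.

There are polynomially many choices for $U$ and $(q_i)_{i\in U}$. Fix one. Under $\Pro$, the numbers of neighbours in $U^c$ of the vertices of $U$ are independent binomials, independent of the graph on $U^c$. By \eqref{binom} and Lemma~\ref{lem:nohub}, this choice contributes at most
\[
\exp\Big(-n\Big[\varphi(\tilde y)+\sum_{i\in U}h_p(q_i)\Big]+o(n)\Big),\qquad\tilde y=1\vee\frac y{1+\eta}.
\]
We have $(1-p)\tilde y+\frac1p\sum_{i\in U}(q_i-p)^2\ge x'$, so the bracket is at least $J_p(x')$ by Lemma~\ref{lem:J}. Letting $\eta\downarrow0$ gives
\[
\limsup_{n\to\infty}\frac1n\log\Pro_m(X\ge x)\le-J_p(x).
\]

\subsection{The upper tail in the sparse and ultra-dense regimes}

For $p=0$ there is nothing to prove, since $J_0=0$ on $[1,\infty)$. Let $p=1$. By \eqref{mgf} and $\Lambda(u)\le|u|$, we have $\kappa_n:=\sup_{u\ne0}2\Lambda(u)/u^2\to0$. Put $\theta=Z/\sqrt{4\kappa_nn}$. Since $\sum_{i<j}(\theta_i+\theta_j)^2\le2n\|\theta\|^2$,
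\[
\Exp\exp\Big(\frac{\|\xi\|^2}{8\kappa_nn}\Big)=\Exp_Z\exp\sum_{i<j}\Lambda(\theta_i+\theta_j)\le\Exp_Z\,\ee^{\|Z\|^2/4}=2^{n/2}.
\]
So $\{\|\xi\|^2\ge\eps n^2\}$ is negligible for every $\eps>0$. The event $\{\|W\|\ge n^{3/4}\}$ is negligible too. By Lemma~\ref{lem:det}, the same holds for $\{X\ge x\}$ for every $x>0$. This completes the upper bound.

\section{Proof of Theorem~\ref{thm:ldp}: lower bound}
\label{sec:lower}

For $p=1$ the lower bound follows from $X\to0$ in probability, which was just proved. From now on $p<1$. We use two known results. The first is a special case of the enumeration formula conjectured in \cite{MW}, whose proof was completed by Liebenau and Wormald.

\begin{theorem}[{\cite[Conjecture 1.2 and Corollary 1.5]{LW}}]
\label{thm:LW}
Assume \eqref{regime} and fix $M$. Uniformly over integer sequences $(k_i)_{i\in[n]}$ with sum $2m$ and $\max_i|k_i-d|\le Mb$,
\[
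\Pro(K_i=k_i\ \forall i)\sim\sqrt2\,\exp\Big(\frac14-\frac{\gamma_2^2}{4\sigma_n^4}\Big)\prod_{i=1}^n\Bin_{n-1,p_n}(k_i),
\]
where $\gamma_2=(n-1)^{-2}\sum_i(k_i-d)^2$.
\end{theorem}

Here $\gamma_2=O(\sigma_n^2)$, so the prefactor is bounded away from zero.

\begin{theorem}[{\cite[Lemma 3.3]{BL}}]
\label{thm:BL}
Let $H$ be a real symmetric matrix with zero diagonal whose rows have $\ell^1$-norm at most $D$, and let $0<\gamma\le D$. If $|\langle1_U,H1_V\rangle|\le\gamma\sqrt{|U||V|}$ for all disjoint sets $U,V$, then $\|H\|=O(\gamma(1+\log(D/\gamma)))$, with an absolute constant.
\end{theorem}

\subsection{Sparse graphs with given degrees}

\begin{lemma}
\label{lem:sparse}
Let $p=0$, and fix $\eps\in(0,\frac1{10})$. Take a uniformly random graph with a given graphical degree sequence that has sum $2m$ and maximum at most $2d$. With probability $1-o(1)$, uniformly in the sequence,
\[
\|W\|_\square\le nd^{3/4}\quad\Longrightarrow\quad\|W\|\le C\eps\log(1/\eps)\,d,
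\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We start with a standard switching (compare \cite[Lemma 2.3]{LW}). Let $F$ be a set of at most $m/4$ pairs, and let $ij\notin F$. In a graph containing $F\cup\{ij\}$, choose an oriented edge $kl$ outside $F$ such that $k$ is neither $i$ nor a neighbour of $i$, and $l$ is neither $j$ nor a neighbour of $j$. Replace $ij,kl$ by $ik,jl$.

Since $d=o(n)$, there are at least $\frac34nd-4d(2d+1)\ge\frac12nd$ choices. The new graph has the same degrees, contains $F$, and arises in at most $4d^2$ ways. Given that $F$ is present, $ij$ is therefore present with probability at most $8d/n$. Hence any $\ell\le m/4$ given pairs are all present with probability at most $(8d/n)^\ell$.

Put $\eta=(\eps^2/4\ee)^2$. Let $1\le u\le\eta n$ and $\ell=\lceil\eps^2du\rceil$. The probability that some $u$ vertices span at least $\ell$ edges is at most
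\[
\Big(\frac{\ee n}u\Big)^u\Big(\frac{\ee u^2}{2\ell}\cdot\frac{8d}n\Big)^\ell\le\Big(\frac{\ee n}u\Big)^u\Big(\frac un\Big)^{\eps^2du/2}\le\big(\ee\,\eta^{\eps^2d/2-1}\big)^u.
\]
The sum over $u$ tends to zero. We may thus assume that every set of $u\le\eta n$ vertices spans at most $\eps^2du$ edges.

Suppose that $\|W\|_\square\le nd^{3/4}$. The rows of $W$ have $\ell^1$-norm at most $3d$. Let $U,V$ be disjoint sets of sizes $u\le v$. We claim that $|\langle1_U,W1_V\rangle|\le3\eps d\sqrt{uv}$.
\begin{itemize}
\item If $u\le\eps^2v$, then the left-hand side is at most $3du\le3\eps d\sqrt{uv}$.
\item If $u>\eps^2v$ and $u+v\le\eta n$, then the number of edges between $U$ and $V$ and the number $p_nuv$ both lie in $[0,2\eps d\sqrt{uv}]$.
\item Otherwise $\sqrt{uv}\ge\eps\eta n/2$, and the bound on $\|W\|_\square$ suffices for large $n$.
\end{itemize}
Theorem~\ref{thm:BL} completes the proof.
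\end{proof}

\subsection{Changing the variance of the degrees}

\begin{lemma}
\label{lem:bulk}
Assume \eqref{regime} with $p<1$. For all $y,\eps>0$,
\[
\liminf_{n\to\infty}\frac1n\log\Pro_m\big(|Q-y|\le\eps,\ \|W\|\le\eps d\big)\ge-\varphi(y).
\]
\end{lemma}

\begin{proof}
The event grows with $\eps$, so it suffices to prove the bound $-\varphi(y)-O(\eps)$ for small $\eps$. Constants may depend on $y$.

Let $\nu$ be the law on the integers $k$ with $|k-d|\le Mb$ that is proportional to $\exp(-(k-d)^2/(2yb^2))$. By Riemann approximation, we can fix $M$ so large that, for large $n$, the normalising constant is at least $\ee^{-\eps}\sqrt{2\pi y}\,b$ and the second moment of $(k-d)/b$ is within $\eps/4$ of $y$. The mean of $(k-d)/b$ is $o(1)$. By Chebyshev's inequality there are $\eta_n\to0$ such that $\nu^{\otimes n}$ gives mass at least $\frac12$ to the sequences with
\[
\Big|\frac1{nb^2}\sum_i(k_i-d)^2-y\Big|\le\frac\eps2,\qquad\Big|\sum_ik_i-2m\Big|\le\eta_nnb.
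\]
Each of these has mass at most $(2\pi\ee yb^2)^{-n/2}\ee^{O(\eps)n}$. Their number is thus at least $(2\pi\ee yb^2)^{n/2}\ee^{-O(\eps)n}$.

Subtract the integer $\sum_ik_i-2m$ from the entries, spreading it as evenly as possible by a fixed rule. Each entry moves by $o(b)$. The map is injective for each value of the sum, so it is at most $n^2$-to-one. We obtain $(2\pi\ee yb^2)^{n/2}\ee^{-O(\eps)n}$ sequences with sum $2m$, with $|Q-y|\le\eps$, and with $\max_i|k_i-d|\le(M+1)b$.

By Theorem~\ref{thm:LW} and the local limit theorem for the binomial law, each of them is the degree sequence with $\Pro$-probability at least $(2\pi b^2)^{-n/2}\ee^{-ny/2-O(\eps)n}$. Their total probability is at least
\[
\exp\big(\tfrac n2(1+\log y-y)-O(\eps)n\big)=\ee^{-n\varphi(y)-O(\eps)n}.
\]

It remains to impose $\|W\|\le\eps d$. If $p>0$, the complementary event is negligible by Lemma~\ref{lem:norms}(1). If $p=0$, apply Lemma~\ref{lem:sparse} to each of the sequences, with a sufficiently small parameter in place of $\eps$. This costs a factor $1-o(1)$. Then remove the negligible event of Lemma~\ref{lem:norms}(2).
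\end{proof}

By Lemma~\ref{lem:det}, $X=(1-p)y+O(\eps)+o(1)$ on the event in Lemma~\ref{lem:bulk}. This already gives the lower bound for $p=0$ and $x\in(0,1]$.

\subsection{Adding hubs}

We treat the two remaining cases together. In each we choose a number $y$, a number $r$ of hubs, and their degrees $D_1,\dots,D_r$. Put $n'=n-r$.
\begin{itemize}
\item[(a)] If $p\in(0,1)$ and $x>0$, take any admissible $(y,q_1,\dots,q_r)$ in \eqref{rate}, and put $D_i=\lfloor q_in'\rfloor$.
\item[(b)] If $p=0$ and $x>1$, fix $M\ge2$, and put $y=1$, $r=\lfloor(x-1)n/((M-1)^2d)\rfloor$ and $D_i=\lfloor Md\rfloor$.
\end{itemize}
In both cases $r=O(n/d)$, $\max_iD_i=O(d)$, and
\begin{equation}
\label{hubsum}
(1-p)y+\frac1{nd}\sum_{i=1}^r(D_i-d)^2\to x.
\end{equation}
Put $N'=\binom{n'}2$, $m'=m-\sum_iD_i$ and $p'=m'/N'$. Then $m'-p_nN'=O(n)$, so $p'=p_n+O(1/n)$ and $2m'/n'=d+O(1)$. In particular, $(n',m')$ satisfies \eqref{regime} with a slightly smaller $\beta$.

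Let $\mathcal H\subseteq\GG_{n,m}$ be the event that the vertices $1,\dots,r$ span no edge and have degrees $D_1,\dots,D_r$. Then
\[
\Pro(\mathcal H)=(1-p_n)^{\binom r2}\,\Bin_{N',p_n}(m')\prod_{i=1}^r\Bin_{n',p_n}(D_i).
\]
The quantities $r^2p_n$, $r\log n$ and $N'h_{p_n}(p')=O(1/p_n)$ are all $o(n)$. By \eqref{binom},
\begin{equation}
\label{hubcost}
-\frac1n\log\Pro(\mathcal H)\to
\begin{cases}
\sum_{i=1}^rh_p(q_i)&\text{in case (a)},\\[2pt]
(x-1)\dfrac{M\log M-M+1}{(M-1)^2}&\text{in case (b)}.
\end{cases}
\end{equation}

Given $\mathcal H$, the graph on the other $n'$ vertices is uniform with $m'$ edges. The neighbourhoods of the hubs are independent uniform subsets, independent of that graph. Let $t_j$ be the number of hubs adjacent to vertex $j>r$. In case (a), $t_j\le r$. In case (b), $t_j$ is binomial with bounded mean. So $\max_jt_j\le\log n$ with probability $1-o(1)$.

Suppose that this holds, and that the graph on the $n'$ vertices lies in the event of Lemma~\ref{lem:bulk}. Write $W',\xi',Q'$ for its quantities, now centred with $p'$. The bipartite graph between the hubs and the rest has norm at most $(\max_iD_i\,\max_jt_j)^{1/2}$. Hence
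\[
\|W\|\le\|W'\|+n|p'-p_n|+O\big(\sqrt{d\log n}\big)+p_n\sqrt{2rn}\le(\eps+o(1))d.
\]
Moreover, $\xi_j=\xi'_j+O(\log n)$ for $j>r$, and $\log n=o(\sqrt d)$. By \eqref{hubsum} and Lemma~\ref{lem:det}, $X=x+O(\eps)+o(1)$.

Every neighbourhood of $x$ therefore has probability at least $\Pro(\mathcal H)\,\ee^{-n\varphi(y)-o(n)}$. In case (a), optimise over $(y,q_1,\dots,q_r)$. In case (b), let $M\to\infty$, so that \eqref{hubcost} tends to $0=J_0(x)$. This completes the proof of Theorem~\ref{thm:ldp}. \qed

\section{Proof of Theorem~\ref{thm:shape}: number of hubs}
\label{sec:shape}

Write $\sigma^2=p(1-p)$ and $w_k=(q_k-p)^2$. The side condition in \eqref{rate} becomes $\sigma^2y+\sum_kw_k=px$. Up to a linear rescaling of $x$, the problem is invariant under $(p,q_k)\mapsto(1-p,1-q_k)$, so we assume $p\le\frac12$.

Put $Y=x/(1-p)$. By the convexity of $\varphi$, every admissible configuration costs at least
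\begin{equation}
\label{tangent}
\Phi(x)+\sum_k\big(h_p(q_k)-\varphi'(Y)\,w_k/\sigma^2\big).
\end{equation}
For $p=\frac12$ each summand is non-negative, because $h_p(q_k)\ge2w_k$ and $\varphi'<\frac12$. This proves the first claim. From now on $p<\frac12$.

\paragraph{Existence of minimisers.}
Let $x\le\bar x$. Deleting hub $k$ and increasing $y$ by $w_k/\sigma^2$ changes the cost by at most $\varphi'(\bar x/(1-p))\,w_k/\sigma^2-h_p(q_k)$. This is negative when $w_k$ is below a threshold depending only on $p$ and $\bar x$, since $h_p(q)\sim(q-p)^2/(2\sigma^2)$ as $q\to p$. We may thus restrict to configurations in which the $w_k$ are bounded away from zero, and hence $r$ is bounded. By compactness, minimisers exist. By compactness and the continuity of $J_p$, the sets
\[
F_r=\{x>0\colon\text{some minimiser at $x$ has exactly $r$ hubs}\}
\]
are closed in $(0,\infty)$. Only finitely many of them meet $(0,\bar x]$.

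\paragraph{Cost of one hub.}
We have $h_p''(q)=1/(q(1-q))$. It follows that $h_p(p-c)>h_p(p+c)$ for $0<c\le p$, so minimisers have $q_k>p$. They also have $q_k<1$, because $h_p'(q)\to\infty$ as $q\to1$ and a decrease of $q_k$ can be compensated by increasing $y$.

Put $f(w)=h_p(p+\sqrt w)$, so that $f'(c^2)=h_p'(p+c)/(2c)$. The derivative of this expression in $c$ has the sign of $ch_p''(p+c)-h_p'(p+c)$. The latter vanishes at $c=0$ and tends to $\infty$ as $c\to1-p$. Its derivative $ch_p'''(p+c)$ is negative for $c<\frac12-p$ and positive afterwards. Hence $f'$ is first strictly decreasing and then strictly increasing.

A direct computation shows that $f(w)-\alpha w$ vanishes at $0$, and vanishes together with its derivative at $w_*=(1-2p)^2$. By Rolle's theorem its derivative has another zero in $(0,w_*)$, so the derivative has sign pattern $+,-,+$. Consequently,
\begin{equation}
\label{KS}
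f(w)\ge\alpha w,\quad\text{with equality only at }w=0\text{ and }w=w_*.
\end{equation}
(This inequality goes back to Hoeffding \cite{Hoe}.) The sign pattern also gives $\alpha<f'(0+)=1/(2\sigma^2)$. Thus $y_*\in(1,\infty)$, and $\varphi'(y_*)=\alpha\sigma^2$.

\paragraph{Part (2).}
Add \eqref{KS} over the hubs to the tangent inequality $\varphi(y)\ge\varphi(y_*)+\alpha\sigma^2(y-y_*)$. This gives the stated bound. A minimiser attains it if and only if $y=y_*$ and every $q_k$ equals $1-p$. With $r$ hubs, that configuration is admissible exactly at $x=x_r$.

\paragraph{Part (1).}
For $x\le x_0$ we have $\varphi'(Y)\le\alpha\sigma^2$, so \eqref{tangent} and \eqref{KS} give $J_p(x)=\Phi(x)$. For fixed hubs, the gain
\[
\varphi(Y)-\varphi\Big(Y-\sum_kw_k/\sigma^2\Big)-\sum_kh_p(q_k)
\]
increases with $Y$. The open set $\{J_p<\Phi\}$ contains $x_1$ by part (2), and is therefore a half-line $(x_c,\infty)$ with $x_0\le x_c<x_1$. By closedness, $x_c\in F_r$ for some $r\ge1$. Part (2) then excludes $x_c=x_0$.

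\paragraph{Part (3).}
Suppose that $J_p$ is differentiable at $x$, and take a minimiser. Varying $y$ alone gives a smooth upper bound on $J_p$ that touches it at $x$. Hence $J_p'(x)=\varphi'(y)/(1-p)$, which determines $y$, and with it $w=\sum_kw_k$.

By stationarity, each $w_k$ solves $f'(w_k)=\varphi'(y)/\sigma^2$. This equation has at most two solutions. If it has at most one, then $w$ determines $r$. If it has two, $w_-<w_+$, then $f$ is strictly concave near $w_-$. At most one hub can then have $w_k=w_-$, since two such hubs could be moved apart at a gain. So $r=\lceil w/w_+\rceil$. In all cases, $x$ belongs to exactly one of the sets $F_j$.

If $J_p$ were differentiable on all of $(x_r,x_{r+1})$, then by part (2) the sets $F_j$ would partition $[x_r,x_{r+1}]$ into finitely many closed sets. Since $x_r\in F_r$ and $x_{r+1}\in F_{r+1}$, this contradicts the connectedness of the interval. \qed

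\end{document}
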